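\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\pr}{pr}

\title{The exact minimax risk of homology inference for hypersurfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
We consider learning the homology of a $d$-dimensional manifold of reach $\tau$ in $\R^D$ from $n$ noiseless samples. The upper bound of Niyogi, Smale and Weinberger \cite{NSW} on the minimax risk $R_n$, and the lower bound of Balakrishnan, Rinaldo, Singh and Wasserman \cite{BRSW}, both have the form
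$$\tau^{-d}\exp(-cn\tau^d),$$
but with different constants $c$. Let $a$ be the lower bound on the sampling density, $V$ the upper bound on the volume, and $\sigma_d$ the volume of the unit $d$-sphere. For hypersurfaces of every dimension $d\ge2$ we show that, as $\tau\to0$ and uniformly in $n$,
$$R_n=(1+o(1))\Bigl(1-\max_{j\ge0}\frac{e^{-\mu}\mu^j}{j!}\Bigr),
\qquad \mu=\frac{V}{\sigma_d\tau^d}\bigl(1-a\sigma_d\tau^d\bigr)^n .$$
This determines the exponent, the leading constant and the shape of the transition. The lower bound holds for all $D>d\ge1$, and both bounds have finite sample versions. The upper bound rests on a geometric fact: no change of homology can be hidden in less volume than a round sphere occupies. For curves this is false, and we prove an exponentially larger lower bound.
\end{quote}

\section{Introduction}

We observe independent points $X_1,\dots,X_n$ drawn from a distribution $P$ on an unknown $d$-dimensional manifold $M\subset\R^D$, where $1\le d<D$. The goal is to recover the integral homology $\cH(M)$ up to isomorphism. The difficulty of this task is measured by the minimax risk and the sample complexity,
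$$R_n=\inf_{\widehat\cH}\ \sup_{P\in\mathcal P}\ P^n\bigl(\widehat\cH\ne\cH(M)\bigr),
\qquad n(\alpha)=\min\{n:R_n\le\alpha\}.$$

{\bf Manifold assumptions.}
We use the model of \cite{BRSSW,BRSW}. The manifold $M\subset[0,1]^D$ is smooth and compact, has no boundary, and may be disconnected. Its reach is at least $\tau$, meaning that every point at distance less than $\tau$ from $M$ has a unique nearest point on $M$. Its volume is at most $V$. The class $\mathcal P$ consists of the distributions on such manifolds that have density at least $a>0$. The density bound forces $\vol(M)\le1/a$, so we may assume $aV\le1$. The parameters $d,D,a,V$ are fixed.

We write $\vol$ for $d$-dimensional measure, $\sigma_d$ for the volume of the unit $d$-sphere, and $\omega_k$ for the volume of the unit ball in $\R^k$. Set
$$p=a\sigma_d\tau^d,\qquad m=\frac{V}{\sigma_d\tau^d},\qquad \mu=m(1-p)^n,$$
$$q_\lambda(j)=\frac{e^{-\lambda}\lambda^j}{j!},\qquad
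\Lambda(\lambda)=1-\max_{j\ge0}q_\lambda(j)=1-q_\lambda(\lfloor\lambda\rfloor).$$
The function $\Lambda$ is continuous and increases strictly from $0$ to $1$. For $\lambda\le1$ it equals $1-e^{-\lambda}$.

{\bf Earlier work.}
Niyogi, Smale and Weinberger \cite{NSW} showed that a union of balls around a dense sample has the right homology, which gives $R_n\le C\tau^{-d}\exp(-cn\tau^d)$. A two-point lower bound appears in \cite{BRSSW}. In \cite{BRSW} the factor $\tau^{-d}$ was added to the lower bound, asymptotically, by applying the coupon collector problem to a collection of small spheres. These results give $n(\alpha)$ up to a constant factor. Since their exponents differ, the bounds on $R_n$ itself are apart by a factor exponential in $n\tau^d$.

Attali et al.\ \cite{Attali} found the optimal sampling radius for unions of balls, which is $(2-\sqrt2)\tau$ for noiseless samples of a manifold. For surfaces, a covering argument at this radius gives at best $c=\pi(2-\sqrt2)^2a\approx1.08a$. We show that in $\R^3$ the true constant is $4\pi a\approx12.57a$. Sharp thresholds are also known for random \v Cech complexes of vanishing radius on a fixed torus \cite{Bobrowski}, but they describe one estimator and not the minimax risk.

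\subsection{Bounding the minimax risk from below}

We take the collection of spheres from \cite{BRSW}, and allow several of them to be removed at once. Let $k=\lfloor m\rfloor-1$. Place $d$-spheres $S_0,\dots,S_k$ of radius $\tau$ in $[0,1]^{d+1}\times\{0\}^{D-d-1}$, with centers on a grid of spacing $4\tau$. There is $\tau_0=\tau_0(d,V)$ such that, for $\tau\le\tau_0$, we have $k\ge1$ and the spheres fit in the cube.

Let $P$ spread mass $p$ uniformly on each of $S_1,\dots,S_k$, and mass $1-kp\ge p$ uniformly on $S_0$. Let $J$ be the number of spheres among $S_1,\dots,S_k$ that contain no sample point. Write $(J)_i=J(J-1)\cdots(J-i+1)$, with $(J)_0=1$.

\begin{lemma}\label{lem:lower}
For all $L\le k$ and $w_0,\dots,w_L\ge0$, with expectations taken under $P^n$,
$$(1-R_n)\sum_{i=0}^Lw_i\,\E(J)_i\ \le\ \E\max_{0\le i\le L}w_i(J)_i .$$
\end{lemma}

\begin{proof}
For $I\subset\{1,\dots,k\}$, let $P_I$ be $P$ conditioned to avoid the spheres indexed by $I$. Then $P_I\in\mathcal P$, and the homology of its support is a group $H_{|I|}$ that determines $|I|$. Moreover, $P_I^n$ is $P^n$ conditioned on the event that these spheres are all missed. So an estimator with maximal risk $r$ satisfies
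$$P^n(\widehat\cH=H_{|I|},\ I\text{ is missed})\ge(1-r)\,P^n(I\text{ is missed}).$$
Summing over ordered $i$-tuples of distinct spheres gives $\E[(J)_i\mathbf 1\{\widehat\cH=H_i\}]\ge(1-r)\E(J)_i$. Multiply by $w_i$ and sum over $i$. The events $\{\widehat\cH=H_i\}$ are disjoint, so the lemma follows.
\end{proof}

\subsection{Bounding the minimax risk from above}\label{sec:est}

Let $D=d+1$, and rescale so that $\tau=1$. We use the standard properties of reach \cite{Federer}. A closed hypersurface with unit normal $\nu$ has reach at least $1$ exactly when
\begin{equation}\label{eq:reach}
|\langle x-y,\nu(y)\rangle|\le\tfrac12|x-y|^2\quad\text{for all of its points }x,y.
\end{equation}
Its principal curvatures then lie in $[-1,1]$, and its components are at least $2$ apart.

By a theorem of Chern and Lashof \cite{CL}, the absolute Gauss--Kronecker curvature of a compact connected hypersurface has integral at least $\sigma_d$, and the hypersurface is homeomorphic to a sphere if the integral is less than $\frac32\sigma_d$. For reach at least $1$ this gives:
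\begin{equation}\label{eq:CL}
\begin{gathered}
\text{every component has volume at least }\sigma_d,\\
\text{and every component of volume less than }\tfrac32\sigma_d\text{ is a topological sphere.}
\end{gathered}
\end{equation}

Say that a smooth compact hypersurface $M$ of reach at least $1$ \emph{$\eps$-fits} a finite set $X$ if $X\subset M$, every component of $M$ meets $X$, and
\begin{equation}\label{eq:fit}
\vol\{y\in M\cap B(z,1/\eps):\dist(y,X)>\eps\}\le\sigma_d+\eps\quad\text{for all }z\in\R^{d+1}.
\end{equation}
This condition limits the volume of the gaps in the sample and says nothing about their shape.

\begin{proposition}\label{prop:fit}
For each $d\ge2$ there is $\eps\in(0,1)$ such that any two hypersurfaces that $\eps$-fit the same set have isomorphic homology. For $d\ge3$ they are homeomorphic.
\end{proposition}

The proof occupies Sections \ref{sec:ball}--\ref{sec:surf}. Our basic estimator $\widehat\cH_0(X)$ is the homology of any hypersurface that $\eps$-fits the sample $X$. It is arbitrary if there is no such hypersurface.\footnote{For each of the countably many homology types, the samples fitted by a hypersurface of that type form an analytic set. These sets are disjoint, so Lusin's separation theorem provides a Borel version of the estimator.}

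\subsection{Coupon collector estimates}

We need the classical Poisson limit for empty boxes. We also need to estimate its mean from the number of singletons, an idea that goes back to Good and Turing \cite{Good}.

\begin{lemma}\label{lem:coupon}
Consider $n$ independent draws and at most $m$ disjoint boxes with probabilities $p_i\ge p$. Let $J$ be the number of empty boxes, $J_1$ the number of boxes hit exactly once, and $\lambda=\E J\le\mu$. Then $\E(J)_r\le\lambda^r$ for all $r$.

Suppose that $\tau\to0$, $\mu\to\mu_*\in(0,\infty)$ and $\lambda\to\lambda_*$. Then $J$ converges in law to ${\rm Poisson}(\lambda_*)$, and $J_1/(np)\to\lambda_*$ in probability. With probability tending to one, every empty box has $p_i<\frac32p$.
\end{lemma}

\begin{proof}
The first claim follows from $1-\sum p_i\le\prod(1-p_i)$. In the limit considered, $np=\log m+O(1)\to\infty$ and $np^2\to0$. Let $\theta=(np)^{-1/2}$. The boxes with $p_i>(1+\theta)p$ contribute at most $\mu e^{-\theta np}\to0$ to $\E J$. Since $x(1-x)^{n-1}$ decreases for $x\ge1/n$, they contribute at most $(1+o(1))\mu e^{-\theta np}$ to $\E J_1/(np)$. This proves the last claim and lets us discard these boxes.

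For any fixed number of the remaining boxes we have $(1-\sum p_i)^n=(1+o(1))\prod(1-p_i)^n$ uniformly, and each factor $(1-p_i)^n$ is at most $\mu/m\to0$. Hence $\E(J)_r\to\lambda_*^r$, which gives the Poisson limit. In the same way, $\E J_1=np(\lambda_*+o(1))$ and $\E(J_1)_2=(np)^2(\lambda_*^2+o(1))$. Chebyshev's inequality completes the proof.
\end{proof}

\section{Main result}

\begin{theorem}\label{thm:main}
Let $\tau\le\tau_0$. Below, $o(1)$ tends to zero as $\tau\to0$, uniformly in $n\ge1$.
\begin{enumerate}
\item[(a)] Let $D>d\ge1$, and put $u=\min\{(\lfloor m\rfloor-1)(1-p)^n,\,1\}$. For every $n$,
$$R_n\ge\frac{u}{(1+u)^2}\qquad\text{and}\qquad R_n\ge(1-o(1))\,\Lambda(\mu).$$
\item[(b)] Let $d\ge2$ and $D=d+1$. There are $C,\eta>0$, depending only on $d$, such that for every $n$,
$$R_n\le\mu\,\bigl(1+Ce^{-\eta np}\bigr)\qquad\text{and}\qquad R_n=(1+o(1))\,\Lambda(\mu).$$
\end{enumerate}
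\end{theorem}

In case (b) it follows that $R_n^{1/n}\to1-a\sigma_d\tau^d$ as $n\to\infty$ with $\tau$ fixed. It also follows that, for fixed $\alpha\in(0,1)$ and $\tau\to0$,
$$n(\alpha)=\frac1{a\sigma_d\tau^d}\Bigl(\log\frac V{\sigma_d\tau^d}-\log\Lambda^{-1}(\alpha)+o(1)\Bigr).$$

\begin{proof}
\emph{Finite sample lower bound.}
In Lemma \ref{lem:lower} let $\mu_0=\E J=k(1-p)^n$. Lemma \ref{lem:coupon} gives $\operatorname{Var}J\le\mu_0$, so $\Prob(J>0)\ge\mu_0/(1+\mu_0)$ by Cauchy--Schwarz. Taking $L=1$ and $w_0=w_1=1$, we get
$$(1-R_n)(1+\mu_0)\le\mu_0+\Prob(J=0),\qquad\text{so}\qquad R_n\ge\frac{\mu_0}{(1+\mu_0)^2}.$$
If $\mu_0\ge1$, take $w_1=1/\mu_0$ instead. Then $2(1-R_n)\le1+\frac12\E|J/\mu_0-1|\le\frac32$, so $R_n\ge\frac14$.

\emph{Finite sample upper bound.}
Rescale so that $\tau=1$, take $\eps$ from Proposition \ref{prop:fit}, and let $\eta=\eps/\sigma_d$. Tile $\R^{d+1}$ by cubes of diameter $\eps$. Balls of radius $\eps$ centered on $M$ cut out a volume of $M$ that is bounded below \cite{NSW}, so at most $C'm$ cubes meet $M$, where $C'=C'(d)$.

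Consider the unions of such cubes in which all the cubes meet a common ball of radius $1/\eps$. Let $\mathcal F$ consist of those unions that contain more than $\sigma_d+\eps$ of the volume of $M$. Then $\mathcal F$ has at most $Cm$ members, and each has probability at least $(1+\eta)p$.

Let $M_X$ be the union of the components of $M$ that meet the sample $X$. By \eqref{eq:reach} it has reach at least $1$. If it violates \eqref{eq:fit}, then the cubes that meet the set in \eqref{eq:fit} form a member of $\mathcal F$ with no sample point. This has probability at most
$$Cm\,(1-(1+\eta)p)_+^n\le C\mu e^{-\eta np}.$$
Otherwise $\widehat\cH_0=\cH(M_X)$. By \eqref{eq:CL}, $M$ has at most $m$ components, each of probability at least $p$. So $\Prob(M_X\ne M)\le\mu$, and the bound follows.

For the asymptotic statements it suffices to treat sequences with $\tau\to0$ and $\mu\to\mu_*\in[0,\infty]$. If $\mu_*=0$, then $np\to\infty$ and $\mu_0\sim\mu\sim\Lambda(\mu)$, so the finite sample bounds suffice. We next take $0<\mu_*<\infty$.

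\emph{Lower bound in the critical window.}
Apply Lemma \ref{lem:lower} with $L$ fixed and $w_i=\mu_*^{-i}$. By Lemma \ref{lem:coupon}, $J$ converges to ${\rm Poisson}(\mu_*)$ and has bounded moments of all orders. Write $q=q_{\mu_*}$, extended by zero to the negative integers. Since $q(j)(j)_i\mu_*^{-i}=q(j-i)$,
$$(L+1)\limsup(1-R_n)\le\sum_{j}\max_{0\le i\le L}q(j-i)=1+L\max_jq(j).$$
The equality holds because $q$ is unimodal. Letting $L\to\infty$ gives $\liminf R_n\ge\Lambda(\mu_*)$.

\emph{Upper bound in the critical window.}
We correct $\widehat\cH_0$ by guessing how many components were missed. Let $\widehat J_1$ be the number of indices $i$ for which $\widehat\cH_0(X\setminus\{X_i\})$ reports fewer components than $\widehat\cH_0(X)$. Let $\xi$ be the lexicographic rank of $X_1$ in the sample, divided by $n$. It is uniform on $\{1/n,\dots,1\}$ and independent of the unordered sample. Fix $\delta>0$. Let $\widehat\cH$ be the direct sum of $\widehat\cH_0(X)$ and the homology of
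$$\bigl\lfloor\widehat J_1/(np)+\delta\xi\bigr\rfloor$$
disjoint $d$-spheres.

Take any sequence of distributions in $\mathcal P$, and apply Lemma \ref{lem:coupon} with the components of $M$ as boxes. Passing to a subsequence, assume $\lambda\to\lambda_*\le\mu_*$. The probability that some member of $\mathcal F$ contains fewer than two sample points is $O(np\,e^{-\eta np})\to0$. Outside this event, the sample and each of its leave-one-out subsamples are fitted by the components that they meet. Hence $\widehat\cH_0(X)=\cH(M_X)$ and $\widehat J_1=J_1$. By Lemma \ref{lem:coupon} and \eqref{eq:CL}, with probability tending to one all $J$ missed components are topological spheres. Therefore
$$\liminf\Prob\bigl(\widehat\cH=\cH(M)\bigr)\ge\int_0^1q_{\lambda_*}\bigl(\lfloor\lambda_*+\delta t\rfloor\bigr)\,dt\ge1-\Lambda(\mu_*+\delta)-\delta,$$
where we used $|\partial_\lambda q_\lambda(j)|\le1$. Letting $\delta\to0$ gives $\limsup R_n\le\Lambda(\mu_*)$.

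Finally, suppose $\mu_*=\infty$. Since $R_n$ is nonincreasing in $n$, the lower bound in the critical window gives $\liminf R_n\ge\Lambda(\lambda)$ for every $\lambda$. So $R_n$ and $\Lambda(\mu)$ both tend to $1$.
\end{proof}

\subsection{Comparing two hypersurfaces}\label{sec:ball}

We now prove Proposition \ref{prop:fit}. A compact hypersurface $M$ of reach at least $1$ bounds a unique bounded open set $\Omega$ that lies on exactly one side of each component. Let $\nu$ be the outward normal. Let $s$ be the signed distance to $M$, negative in $\Omega$ and truncated to $[-1,1]$. Then $s$ is $1$-Lipschitz, and $s(y+t\nu(y))=t$ for $y\in M$ and $|t|\le1$. On the tube $\{|s|<1\}$ the nearest point projection $\pr$ is continuous and $\nabla s=\nu\circ\pr$.

Given a second hypersurface $M'$, with corresponding objects $\nu'$ and $s'$, define
\begin{align*}
U&=M\setminus M', & U'&=M'\setminus M,\\
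W_+&=\{s<0<s'\}, & W_-&=\{s'<0<s\},\\
Z_+&=\{s=-1,\ s'=1\}, & Z_-&=\{s=1,\ s'=-1\},\\
A_\pm&=\{y\in M\cap M':\nu'(y)=\pm\nu(y)\}, & \Gamma_\pm&=\{y\in M:y\mp\nu(y)\in Z_\pm\}.
\end{align*}
Put $W=W_+\cup W_-$, $Z=Z_+\cup Z_-$ and $\Gamma=\Gamma_+\cup\Gamma_-$. Define $\Gamma'\subset M'$ by exchanging the roles of $M$ and $M'$. The points of $Z_\pm$ are the centers of the open unit balls contained in $W_\pm$. Since $s'$ is $1$-Lipschitz, $\Gamma_+\cap\Gamma_-=A_-$.

If $y\in A_+$, then $s=s'=\pm1$ at $y\pm\nu(y)$. At any point of $Z$, one of $s,s'$ takes the opposite value. Together with the parallelogram law this gives
\begin{equation}\label{eq:far}
|y\pm\nu(y)-z|\ge2\quad\text{and}\quad|y-z|\ge\sqrt3\qquad\text{for all }y\in A_+,\ z\in Z.
\end{equation}

The next lemma is a local form of the ball-map of Chazal, Lieutier, Rossignac and Whited \cite{ballmap}, which pairs the two points at which a ball touches $M$ and $M'$.

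\begin{lemma}\label{lem:ball}
There is a homeomorphism $M\setminus\Gamma\to M'\setminus\Gamma'$. It moves $y$ by at most $2|t|$, where $t\in(-1,1)$ solves $s'(y+t\nu(y))=-t$.
\end{lemma}

\begin{proof}
Let $\Sigma=\{s+s'=0,\ |s|<1,\ \nabla s'\ne-\nabla s\}$. For $y\in M$, the function $g(t)=t+s'(y+t\nu(y))$ is nondecreasing on $[-1,1]$, and it is $C^1$ near any interior zero. The points of $\Sigma$ that project to $y$ correspond to the interior zeros at which $g'>0$.

If $y\in\Gamma$, then $g$ vanishes at an endpoint, so there is no such zero. If $y\notin\Gamma$, then $g(-1)<0<g(1)$. At a zero with $g'=0$ we would have $s'=-t$ and $\nabla s'=-\nu(y)$. The nearest point on $M'$ would then be $y$, and $y$ would lie in $A_-\subset\Gamma$. So $g$ has a unique zero, at which $g'>0$, and this zero depends continuously on $y$.

Thus $\pr$ maps $\Sigma$ homeomorphically onto $M\setminus\Gamma$. The definition of $\Sigma$ is symmetric, so $\Sigma$ also projects homeomorphically onto $M'\setminus\Gamma'$. Each projection moves a point by $|t|$.
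\end{proof}

\subsection{Passing to a limit}

Suppose that $M$ and $M'$ both $\eps$-fit $X$. Call the pair \emph{reduced} if there are no components $S\subset M$ and $S'\subset M'$, both topological spheres, with $X\cap S=X\cap S'$. Deleting two such components together with their points of $X$ preserves the fit, because components are at least $2$ apart. So it suffices to prove Proposition \ref{prop:fit} for reduced pairs.

Consider reduced pairs $(M_j,M_j')$ that $\eps_j$-fit sets $X_j$, with $\eps_j\to0$, and translate each pair arbitrarily. A hypersurface of reach at least $1$ is a single graph with uniformly bounded $C^2$ norm in a ball of fixed radius around each of its points. By Arzel\`a--Ascoli, along a subsequence the hypersurfaces converge locally in $C^1$, and $s_j,s_j'$ converge locally uniformly. We call the limit $(M,M')$ a \emph{limit pair}.

Its members are closed $C^{1,1}$ hypersurfaces of reach at least $1$, possibly empty or unbounded. The notation above and \eqref{eq:far} still apply. A component of finite volume is compact, so it is the limit of components of the approximating hypersurfaces. Hence every component has volume at least $\sigma_d$.

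We write $|E|$ for Lebesgue measure in $\R^{d+1}$ and $\Per(E)$ for perimeter. The perimeter is the $d$-dimensional measure of the set where the density of $E$ is neither $0$ nor $1$. It satisfies the isoperimetric inequality \cite{Maggi}
\begin{equation}\label{eq:iso}
\Per(E)\ge\sigma_d\bigl(\min(|E|,|E^c|)/\omega_{d+1}\bigr)^{d/(d+1)}.
\end{equation}

\begin{lemma}\label{lem:limit}
Let $d\ge2$. Every limit pair has the following properties.
\begin{enumerate}
\item[(i)] $\vol(U),\vol(U')\le\sigma_d$, $\ \Per(W)\le2\sigma_d$ and $|W|\le2^{1+1/d}\omega_{d+1}$.
\item[(ii)] Every component of $M$ and of $M'$ meets $A_+$.
\item[(iii)] $A_-$ is empty. In particular, $\vol(M\setminus A_+)=\vol(U)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Proof of (i).}
Let $O$ be a bounded open set whose closure misses $M'$. For large $j$, the set $M_j\cap O$ is farther than $\eps_j$ from $M_j'\supset X_j$. So \eqref{eq:fit} gives $\vol(M\cap O)\le\sigma_d$. Hence $\vol(U)\le\sigma_d$, and likewise $\vol(U')\le\sigma_d$.

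The transversal intersections of $M$ and $M'$ form a $(d-1)$-manifold, so almost every point of $M\cap M'$ lies in $A_+\cup A_-$. At a point of $U\cup U'$, one of $W_\pm$ has density $\frac12$ and the other has density $0$. Both have density $0$ on $A_+$, and both have density $\frac12$ on $A_-$. Therefore
\begin{equation}\label{eq:per}
\Per(W)\le2\sigma_d,\qquad \Per(W_+)+\Per(W_-)\le2\sigma_d+2\vol(A_-).
\end{equation}
By \eqref{eq:iso}, $\min(|W|,|W^c|)\le2^{1+1/d}\omega_{d+1}<2^d\omega_{d+1}$ in every limit pair. The right side is half the measure of a ball of radius $2$. So for large $j$ no such ball is exactly half filled by $W_j$, since otherwise we could recenter at it and pass to a limit. As $W_j$ is bounded, continuity in the center shows that all such balls are less than half filled. Thus $|W^c|=\infty$, and (i) follows.

\emph{The set $A_-$ is null.}
Suppose $A_-\ne\emptyset$. For $y\in A_-$ we have $y\mp\nu(y)\in Z_\pm$, so each of $W_\pm$ contains a unit ball. Write $|W_\pm|=(1+h_\pm)\omega_{d+1}$ with $h_\pm\ge0$. By (i), $h=h_++h_-\le2\sqrt2-2<0.83$.

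Two unit balls with centers $2t\le2$ apart have a union of measure $(1+f(t))\omega_{d+1}$, where $f(t)$ is the fraction of the unit ball in the slab $|x_1|\le t$. This fraction increases with the dimension, so $f(t)\ge(3t-t^3)/2$. If $f(t)\le0.83$, it follows that $t\le0.65$ and $f(t)\ge\frac54t$. Hence $\diam Z_\pm\le\frac85h_\pm$. As $y$ ranges over $A_-$, both $y$ and $\nu(y)$ therefore range over sets of diameter at most $\frac45h<\frac23$.

Fix $y_0\in A_-$. On $A_-$ we have $\langle\nu(y),\nu(y_0)\rangle\ge\frac79$. By \eqref{eq:reach} and the diameter bound, no chord of $A_-$ is parallel to $\nu(y_0)$. Projecting along $\nu(y_0)$ gives
$$\vol(A_-)\le\tfrac97\,\omega_d\bigl(\tfrac45h\bigr)^d\le0.7\,\omega_dh.$$
On the other hand, \eqref{eq:iso} gives $\Per(W_\pm)\ge\sigma_d(1+h_\pm)^{2/3}\ge\sigma_d(1+h_\pm/2)$. So \eqref{eq:per} yields $\sigma_dh/2\le1.4\,\omega_dh$. The ratio $\sigma_d/\omega_d$ equals $4$ for $d=2$ and increases with $d$. Hence $h=0$ and $\vol(A_-)=0$.

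\emph{Proof of (ii).}
Suppose that a component $S$ of $M$ misses $A_+$. Then $S\cap M'$ is null, so $\sigma_d\le\vol(S)\le\vol(U)\le\sigma_d$. The relatively open set $U\setminus S$ is null, hence empty. So $M\setminus S$ is a union of components of $M'$. Let $S'$ be the rest of $M'$. Then $\vol(S')\le\vol(U')\le\sigma_d$, so $S'$ is empty or is a single compact component. Also,
$$S\cap M'=S\cap S'=M\cap S'.$$

Let $S_j$ be the component of $M_j$ that converges to $S$. It meets $X_j\subset M_j'$. So $S$ meets $M'$, and $S'$ is nonempty. Let $S_j'$ be the component of $M_j'$ that converges to $S'$. By \eqref{eq:CL}, $S_j$ and $S_j'$ are topological spheres for large $j$. Every limit point of the sets $X_j\cap(S_j\cup S_j')$ lies in $S\cap S'$, so $X_j\cap S_j=X_j\cap S_j'$ for large $j$. This is impossible for a reduced pair. The argument for $M'$ is the same.

\emph{Proof of (iii).}
If $A_-\ne\emptyset$, we saw that $h=0$. So, up to null sets, $W_+$ and $W_-$ are unit balls centered in $Z$, and $U$ lies on their boundaries. By \eqref{eq:far}, the closed sets $\overline U$ and $A_+$ are disjoint. They cover $M$, because the remainder is open and null. The component of $M$ through a point of $A_-$ therefore misses $A_+$, contrary to (ii).
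\end{proof}

\subsection{Dimension at least three}

\begin{lemma}\label{lem:high}
If $d\ge3$, then $Z$ is empty in every limit pair.
\end{lemma}

This proves Proposition \ref{prop:fit} for $d\ge3$. Indeed, if $\eps$ is small enough then $Z$ is empty for every reduced pair, since otherwise we could center a sequence of pairs at points of $Z$ and pass to a limit. Then $\Gamma$ and $\Gamma'$ are empty, and Lemma \ref{lem:ball} gives a homeomorphism.

\begin{proof}[Proof of Lemma \ref{lem:high}]
Suppose $0\in Z$. Let $E$ and $E'$ be the closed sides of $M$ and $M'$ that do not contain the origin. Both miss the open unit ball. The complement of $E\cup E'$ is $W_+$ or $W_-$, so it has finite measure. Choose $\bar r\in(1.72,1.73)$ such that the sphere of radius $\bar r$ meets $M\cup M'$ in a null set.

\emph{Step 1: one hypersurface covers half of the directions.}
For almost every unit vector $\theta$, the ray $\{r\theta:r\ge\bar r\}$ meets $E\cup E'$, is transversal to $M$ and $M'$, and meets $M\cap M'$ only in $A_+$. If it starts outside $E\cup E'$, consider its first point in $E\cup E'$. This point is not in $A_+$, because a transversal ray lies outside $W$ just before it reaches $A_+$. So it lies in $U\cup U'$.

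After exchanging $M$ and $M'$ if necessary, the directions whose ray starts in $E$ or meets $U$ therefore have measure at least $\sigma_d/2$. Let $\phi(r)=\vol\{\theta:r\theta\in E\}$. Radial projection gives $\vol(U\setminus B(0,\bar r))\ge\bar r^d(\sigma_d/2-\phi(\bar r))_+$. By \eqref{eq:far}, almost all of $M\cap B(0,\bar r)$ lies in $U$. Thus
\begin{equation}\label{eq:budget}
\vol\bigl(M\cap B(0,\bar r)\bigr)+\bar r^d\bigl(\sigma_d/2-\phi(\bar r)\bigr)_+\le\sigma_d.
\end{equation}

\emph{Step 2: reduction to a plane curve.}
We apply spherical symmetrization to $E\cap B(0,2)$, in the form of \cite[Theorem 1.1]{CPS}. That theorem concerns a set of finite measure and finite perimeter, sliced by the spheres around the origin. It states that the measure of the slice has bounded variation in the radius. It also states that replacing each slice by a cap of equal measure, centered on a fixed half-axis, does not increase the perimeter over any Borel set of radii.

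Let $\psi(r)\in[0,\pi]$ be the angular radius of a cap of measure $\phi(r)$. Regard $(r,\psi)$ as polar coordinates in a half-plane, and let $\rho=r\sin\psi$ be the distance to the axis. Define the \emph{cost} of a curve to be $\int\rho^{d-1}d\ell$, where $d\ell$ is arc length. This is the volume of the corresponding hypersurface of revolution, divided by $\sigma_{d-1}$. Put
$$G(\psi)=\int_0^\psi\sin^{d-1}t\,dt,\qquad\kappa=G(\pi)=\sigma_d/\sigma_{d-1}\le\pi/2.$$

The graph of $\psi$, with its jumps filled in by circular arcs, generates the boundary of the symmetrized set. It runs from $(1,0)$ to $(\bar r,\psi(\bar r))$. If $\psi(\bar r)<\pi/2$, continue it along the circle $r=\bar r$ up to the angle $\pi/2$. We obtain a curve in $\{1\le r\le\bar r\}$ that ends on the arc $\{r=\bar r,\ \psi\ge\pi/2\}$. By \eqref{eq:budget}, its cost is at most $\kappa$.

\emph{Step 3: the cost is at least $\kappa$.}
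We use functions that are constant on each half-axis and have gradient at most $\rho^{d-1}$ in norm. The curve is locally rectifiable off the axis, so such a function changes along any piece of it by at most the cost of that piece. Cut the curve at its last point $(r_0,\pi/2)$ of angle $\pi/2$. The functions $G(\psi)$ and $\rho^d/d$ have gradients of norm $r^{-d}\rho^{d-1}$ and $\rho^{d-1}$. So the first piece costs at least
\begin{equation}\label{eq:first}
\max\{\kappa/2,\ r_0^d/d\}.
\end{equation}

On the second piece, $\beta=\pi-\psi$ lies in $[0,\pi/2]$. Let $c=0.95$, and note that
\begin{equation}\label{eq:num}
c\,\bar r^d/d\ge0.95\cdot1.72^3/3>1.6>\kappa .
\end{equation}
Define
$$\Xi=c\,\sin^{d-1}\!\beta\ \frac{\bar r^d-r^d}{d},\qquad\Phi=\min\{G(\beta),\Xi\}.$$
We have $G(\beta)\cos\beta\le\int_0^\beta\sin^{d-1}t\cos t\,dt=(\sin^d\beta)/d$. It follows that $G(\beta)/\sin^{d-1}\beta$ is increasing, and hence at most $\kappa/2$. At a point where $\beta>0$ and $\Xi\le G(\beta)$, we therefore have $c(\bar r^d-r^d)/d\le\kappa/2$. By \eqref{eq:num} this gives $r^d>\bar r^d/2$. At such a point $|\partial_r\Xi|=c\rho^{d-1}$, and
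$$\frac1r|\partial_\beta\Xi|=\frac{d-1}r\,\Xi\cot\beta\le\frac{d-1}{r}\,G(\beta)\cot\beta\le\frac{d-1}{d\,r^d}\,\rho^{d-1}\le0.27\,\rho^{d-1}.$$
Since $0.95^2+0.27^2<0.99^2$, we conclude that $|\nabla\Phi|\le\max(r^{-d},0.99)\,\rho^{d-1}$. The function $\Phi$ vanishes at the end of the curve. So the second piece costs at least
\begin{equation}\label{eq:second}
\min\{\kappa/2,\ c(\bar r^d-r_0^d)/d\}.
\end{equation}

If the second term attained this minimum, then \eqref{eq:first} and \eqref{eq:num} would make the total cost exceed $\kappa$. So each piece costs exactly $\kappa/2$. The gradients of $G$ and $\Phi$ are strictly smaller than $\rho^{d-1}$ wherever $r>1$ and $\rho>0$. Hence the whole cost is incurred on the circle $r=1$. The symmetrization inequality at this one radius gives $\vol(M\cap\partial B(0,1))\ge\sigma_d$, so the unit sphere is a component of $M$. By \eqref{eq:far} it misses $A_+$, which contradicts Lemma \ref{lem:limit}(ii).
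\end{proof}

\subsection{Surfaces}\label{sec:surf}

For $d=2$ the inequality \eqref{eq:num} fails. We show instead that $\Gamma$ can cut neither a handle nor a neck. Chains and intersection numbers in this section are taken modulo $2$. We use two classical facts.

First, the circumradius of a compact convex set in $\R^3$ is at most its mean width. This is Linhart's inequality; see \cite[Theorem 1.4]{BH}.

Second, a closed curve of length less than $2\pi$ on the unit sphere lies in an open hemisphere \cite{Horn}. Call a closed curve in $\R^3$ \emph{short} if its length is less than $2\pi$. Radial projection onto a unit sphere from outside does not increase length, so
\begin{equation}\label{eq:horn}
\text{every point in the convex hull of a short curve is at distance less than $1$ from the curve.}
\end{equation}

Take a sequence of reduced pairs with $\eps_j\to0$. We must show that the two surfaces have the same homology for large $j$. We drop the index from the notation for the surfaces and their subsets.

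Let $\delta=10^{-3}$. Say that $y\in M$ and $y'\in M'$ are \emph{tied} if $|y-y'|+|\nu(y)-\nu'(y')|<\delta$. For large $j$, every component of $M$ and of $M'$ contains a tied point, and $\Gamma_+\cap\Gamma_-=\emptyset$. Otherwise, recentering and passing to a limit would contradict Lemma \ref{lem:limit}(ii) or (iii).

Cover $\Gamma$ by finitely many disjoint compact connected smooth subsurfaces of $M$, which we call \emph{patches}. Choose them so that each lies within intrinsic distance $\eps_j$ of $\Gamma_+$, or within that distance of $\Gamma_-$. Fix a patch $Q$ of the first kind; the second kind is treated by changing the signs of both $s$ and $s'$. The claims below hold for large $j$ uniformly over the patches, because the limiting arguments apply to any sequence of patches. Put
$$Y=\{y-\nu(y):y\in Q\},\qquad K=\operatorname{conv}Y.$$
On $Y$ we have $s=-1$ and $s'\ge1-2\eps_j\ge1-\delta$.

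\emph{Step 1: the circumradius of $Y$ is at most $1+\delta$.}
Suppose not. Growing a ball in the path metric of $Q$, we find a compact connected subset of $Y$ of circumradius exactly $1+\delta$. Recentering gives a limit pair with a compact connected set $Y_\infty\subset Z_+$ of that circumradius. The open unit neighborhood of $Y_\infty$ lies in $W$.

Project $Y_\infty$ onto a plane, and let $L$ be the perimeter of the convex hull of the projection. The $t$-neighborhood of the projection is connected. Its boundary is therefore at least as long as that of its convex hull, which has length $L+2\pi t$. By the coarea formula, the unit neighborhood has area at least $L+\pi$. Since $|W|<\infty$, almost every line perpendicular to the plane through this neighborhood both enters and leaves $W$. The mean of $L$ over all planes is $\pi w$, where $w$ is the mean width of $\operatorname{conv}Y_\infty$. Crofton's formula gives
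$$8\pi\ge\Per(W)\ge4(\pi w+\pi).$$
So $w\le1$, contrary to Linhart's inequality.

A convex combination $\bar y=\sum\lambda_iy_i$ of points of $Y$ satisfies $|x-\bar y|^2=\sum\lambda_i|x-y_i|^2-\sum\lambda_i|y_i-\bar y|^2$, and the last sum is at most $(1+\delta)^2$. Hence
\begin{equation}\label{eq:hull}
\dist(x,Y)\ge2-2\delta\quad\Longrightarrow\quad\dist(x,K)^2>2.98.
\end{equation}
This applies to every point of $\{s=1\}$. A point where $s>-1$ is within distance $1-s$ of that set, so $s<-0.7$ on $K$.

If $y\in M$ is tied, then $s(y+\nu(y))=1$ and $s'(y-\nu(y))\le-1+\delta$. So \eqref{eq:hull} applies to both points $y\pm\nu(y)$. In particular, no tied point lies in a patch.

\emph{Step 2: a neighborhood of $Q$ with small boundary.}
Let $Q^*$ be the set of points of $M$ within intrinsic distance $1.01$ of $Q$. The normal turns at rate at most $1$ along a geodesic. So if $y$ is within intrinsic distance $1.01$ of $y_0\in Q$, and $z=y_0-\nu(y_0)\in Y$, then
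\begin{align}
|y-\nu(y)-z|&\le1.01+2\sin(0.505)<1.98,\label{eq:core}\\
|y-z|^2&\le1.01^2+2(1-\cos1.01)+1<2.96.\label{eq:near}
\end{align}
The sets $Q^*$ have bounded diameter. After recentering, \eqref{eq:core} and \eqref{eq:far} show that their limit points avoid $A_+$. Lemma \ref{lem:limit} then gives $\vol(Q^*)\le4\pi+o(1)$.

Take a smooth function $g$ on $M$ that differs from the intrinsic distance to $Q$ by less than $\delta$ and has $|\nabla g|\le1+\delta$. Since $1+\delta<1.01-2\delta$, the coarea formula provides a regular value $t\in(\delta,1.01-\delta)$ whose level set has length less than $4\pi$. Let $N$ be the component of $\{g\le t\}$ that contains $Q$. Then $Q$ lies in the interior of $N$, and $N\subset Q^*$. All boundary circles of $N$, with at most one exception, are short. By \eqref{eq:horn}, each short circle bounds a cone that lies in its convex hull and in the tube $\{|s|<1\}$. Projecting the cone shows that the circle bounds in $M$.

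\emph{Step 3: $N$ has genus zero, and every loop in $N$ bounds in $M$.}
Divide a loop in $N$ into arcs of length at most $\delta$. Join each division point to $Y$ by a geodesic to $Q$ followed by an inward normal segment. These paths have length at most $2.01$. Join the endpoints of consecutive paths by chords, which lie in $K$.

The loop is now the sum of a polygon in $K\subset\Omega$ and of loops in $\overline\Omega$ of length at most
$$\delta+2(2.01)+2(1+\delta)<2\pi.$$
By \eqref{eq:horn}, all of these bound in $\{s<1\}$, which retracts onto $\overline\Omega$. So every loop in $N$ bounds in $\overline\Omega$.

Two cycles in the boundary of a $3$-manifold that both bound in the $3$-manifold have intersection number zero. Hence $N$ has genus zero. Its first homology is then generated by all but any one of its boundary circles, and so by short circles. These bound in $M$.

\emph{Step 4: no boundary circle of $Q$ separates two tied points.}
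Let $\gamma$ be a boundary circle of $Q$. By Step 3 it separates $N$, and it separates its component of $M$. Choose a side of $\gamma$ in $N$ on which all circles of $\partial N$ are short, and cap these circles with their cones. This gives a $2$-chain $\Sigma_0$ in the tube, with boundary $\gamma$. Let $\Sigma_1$ consist of the segments $[y,y-\nu(y)]$ for $y\in\gamma$, together with a cone in $K$ over their inner endpoints. By \eqref{eq:near}, the cycle $\Sigma_0+\Sigma_1$ lies in the convex set $\{\dist(\cdot,K)^2\le2.96\}$.

Let $y$ be a tied point, and let $I$ be the segment from $y-\nu(y)$ to $y+\nu(y)$. By \eqref{eq:hull}, both endpoints lie outside this convex set. So $I$ has intersection number zero with $\Sigma_0+\Sigma_1$.

The segment $I$ misses the normal segments in $\Sigma_1$, because $y\notin Q$ and $y-\nu(y)\notin Y$. It also misses $K$, because its points with $s<-0.7$ are within $0.3$ of $y-\nu(y)$. So $I$ has intersection number zero with $\Sigma_0$. This number is the multiplicity at $y$ of the projected chain $\pr(\Sigma_0)$. That chain has boundary $\gamma$, so within the component containing $\gamma$ its multiplicity is $0$ on one side and $1$ on the other. All tied points of this component therefore lie on the same side.

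\emph{Step 5: conclusion.}
Let $M^\circ$ be $M$ with all patches removed. The patches have genus zero and their boundary circles are separating, so $M^\circ$ has the same total genus as $M$. Lemma \ref{lem:ball} embeds $M^\circ$ in $M'$. Hence the total genus of $M'$ is at least that of $M$, and by symmetry the two are equal.

Disjoint separating circles cut a connected surface into pieces that are arranged as a tree. So Step 4 shows that the tied points of any component of $M$ lie in a single component of $M^\circ$. If $y$ is tied to $y'$, then $|s'(y+t\nu(y))-t|\le\delta$ for $|t|\le1$. The map of Lemma \ref{lem:ball} therefore moves $y$ by at most $\delta$, and sends it into the component of $M'$ that contains $y'$. Thus each component of $M$ is tied to exactly one component of $M'$. By symmetry this correspondence is a bijection.

The closed orientable surfaces $M$ and $M'$ have the same number of components and the same total genus, so they have the same homology. This completes the proof of Proposition \ref{prop:fit}. \qed

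\subsection{Curves}

The restriction $d\ge2$ in Theorem \ref{thm:main}(b) is necessary. Reconnecting two strands takes less length than a circle, which has length $\sigma_1=2\pi$.

\begin{proposition}\label{prop:curves}
Let $d=1$, $D\ge2$ and $\ell>\pi+8-4\sqrt2\approx5.485$. There is $c>0$ such that, for all small $\tau$ and all $n$,
$$R_n\ge\tfrac14\min\Bigl\{\frac c\tau\,(1-a\ell\tau)^n,\ 1\Bigr\}.$$
\end{proposition}

\begin{proof}
Let $T$ be the union of the closed unit discs contained in $\{(x,y):\max(1,|y|)\le x\le10\}$. The convex sets $T$ and $-T$ are at distance $2$, so $\gamma_0=\partial T\cup\partial(-T)$ has reach $1$ and two components. Near the origin, $\gamma_0$ leaves the diagonals $|x|=|y|$ along two arcs. Each consists of a segment of length $4-2\sqrt2$ and two circular arcs of length $\pi/4$. Their total length is $\pi+8-4\sqrt2$.

Rotating these two arcs by a right angle about the origin produces a connected curve $\gamma_1$. The new arcs lie on the boundaries of the rotated copies of $T$ and $-T$, which are again convex and at distance $2$. So unit discs roll along both sides of $\gamma_1$, and it too has reach $1$. Smooth both curves near their finitely many junction points, which loses arbitrarily little reach, and then dilate them slightly. We obtain two smooth curves of reach at least $1$ that agree except on parts of length less than $\ell$.

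Scale by $\tau$ and choose $k=\lceil c/\tau\rceil$ well separated sites. At each site place $\gamma_0$ or $\gamma_1$, according to independent fair coins. Give the variable part at each site mass $a\ell\tau$, spread uniformly, and spread the remaining mass uniformly on the common parts. For small $c$ these distributions belong to $\mathcal P$.

If the variable part at some site is missed, then given the sample its coin is still fair and independent of the others. Any estimator then errs with conditional probability at least $\frac12$. Let $\lambda=k(1-a\ell\tau)^n$. As in the proof of Theorem \ref{thm:main}, some variable part is missed with probability at least $\lambda/(1+\lambda)\ge\frac12\min(\lambda,1)$.
\end{proof}

\section{Discussion}

For hypersurfaces of dimension at least two, the spheres used in \cite{BRSW} are asymptotically the hardest case, constants included. Our basic estimator can fail only by missing a whole component, apart from an event whose exponent is strictly larger. This gap is what reduces the minimax risk to the problem of guessing a Poisson variable.

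Several questions remain open. Theorem \ref{thm:main}(a) holds in every codimension, but our proof of the matching upper bound uses the two sides of a hypersurface. We do not know whether the same formula holds for $d\ge2$ and $D\ge d+2$. For curves, Proposition \ref{prop:curves} shows that the formula fails, and we have not determined the correct exponent. Finally, the constant $\eps$ in Proposition \ref{prop:fit} comes from a compactness argument, so $C$ and $\eta$ are not explicit, and the estimator involves a search over hypersurfaces. It would be useful to attain the same risk with an efficient algorithm.

\end{document}
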